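# Beyond the inf-sup constant in parameterized-background data-weak state estimation: random supplementary sensors, principal angles, and mean-square optimality

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The *a priori* error bound for the parameterized-background data-weak (PBDW) estimate is governed by an inf-sup constant, the smallest cosine of the principal angles between the background and update spaces. We allow $m$ supplementary noise-free observations, drawn at random from a library together with a matching enlargement of the background, and we bound the mean-square error for each fixed state. If the library contains or approximates a tight frame, the smallest cosine can be replaced, with arbitrarily small loss, by a quantity no less than the root mean square of the $m+1$ smallest cosines. The best-fit term is unchanged, $m$ may be far below the dimension of the background, and the inf-sup constant may vanish. For an arbitrary library, we characterize the optimal constant exactly and show that adaptive and nonlinear methods do not improve on it. For $p$ local averages of freely chosen width in $H^1(\Omega)$, the bound holds with $m=\lfloor p/2\rfloor$. For sufficiently narrow sensors and the worst background with prescribed angles, it is sharp within a factor of two, whereas $p$ deterministic sensors can leave the classical constant essentially unchanged.

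KEY WORDS: variational data assimilation; state estimation; principal angles; design of experiment; randomized algorithms; optimal recovery

## 1. INTRODUCTION

A reduced model can predict a physical state only if the sensors distinguish its modes. One poorly observed mode is enough to spoil the usual error bound, however well the others are observed. In this paper, we determine how much can be recovered with a few further observations.

Our setting is the PBDW formulation of Maday, Patera, Penn, and Yano [1]. A state $u$ in a Hilbert space $\mathcal U$ is estimated from an $N$-dimensional background space $\mathcal Z_N$ and from $M$ observations, whose Riesz representations span the update space $\mathcal U_M$. The main estimate of that work [1, Proposition 2] is

$$
\|u-u^*_{N,M}\|\le\Big(1+\frac1{\beta_{N,M}}\Big)\operatorname{dist}(u,\mathcal Y),\qquad
\mathcal Y\equiv\mathcal Z_N\oplus(\mathcal U_M\cap\mathcal Z_N^\perp), \tag{1}
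$$

where $\beta_{N,M}$ is the inf-sup constant of the two spaces. Binev *et al.* [2] reduced the factor to $1/\beta_{N,M}$ and proved that no map of the same data does better; see [3] for a recent account. A smaller constant for all states therefore requires further data.

Further data do not help automatically. We shall exhibit backgrounds for which every deterministic placement of a given number of narrow sensors leaves $\beta_{N,M}$ almost unchanged. We therefore draw the supplementary sensors at random. In an acoustic experiment, for example, $\mathcal U_M$ would describe an installed microphone array, and the supplementary observations would come from a movable probe.

Several lines of earlier work are related to ours. From the sensor-placement perspective, greedy [1, 4] and random [5] procedures seek to increase $\beta_{N,M}$ itself, and their guarantees depend on the regularity or compressibility of the background. Random oversampling has also been used to stabilize discrete empirical interpolation [6].

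From the least-squares perspective, suitable random point samples give mean-square quasi-optimality in $L^2$ for any approximation space [7]. The squared constant is $N+1$ for $N$ samples [8] and is bounded for a suitable multiple of $N$ samples [9, 10]. These results correspond to $M=0$ and need at least $N$ random samples. Our concern is the contribution of sensors that are already in place, and the estimation of a state in the energy norm from local averages of its values.

From the methodological perspective, we use the volume-sampling bound for column selection [11, 12] and the barrier method of [13]. We also use the classical comparison of randomized and average errors, and the fact that adaptation does not help for Gaussian priors [14]. Randomized linear methods with unrestricted functionals were analyzed in [15]. The observation that a linear data-consistent estimator is a PBDW estimator for some background is due to Cohen *et al.* [16].

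Let $\beta_{N,M}=\sigma_1\le\dots\le\sigma_N$ be the cosines of the principal angles, and set $\sigma_j=1$ for $j>N$. For $m\ge0$, define

$$
\gamma_m\equiv\Big(\frac1{m+1}\sum_{j=1}^{m+1}\sigma_j^2\Big)^{1/2},\qquad
\theta_m\equiv\inf_{n>m}\frac{\sigma_1+\dots+\sigma_n}{\sqrt{n(n-m)}},\qquad
\beta^{(m)}\equiv\max\{\gamma_m,\theta_m/2\}. \tag{2}
$$

Then $\beta^{(m)}\ge\beta^{(0)}=\beta_{N,M}$. Our contributions are the following.

(1) Suppose that the library contains or approximates a tight frame, in the sense of Section 2.5.2, and that $\beta^{(m)}>0$. For each $\varepsilon>0$, we obtain a PBDW estimate $\tilde u^*$, with $m$ random supplementary observations and an enlarged background, such that
$$
\big(\mathbb E\|u-\tilde u^*\|^2\big)^{1/2}\le\frac{1+\varepsilon}{\beta^{(m)}}\operatorname{dist}(u,\mathcal Y)\qquad\forall u\in\mathcal U .
$$
This is our main estimate (Proposition 4). The case $m=0$ is the bound of [2].

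(2) For every library, we give an exact variational formula for the optimal constant. The optimum is the same for random PBDW estimates as for all randomized, adaptive, and nonlinear methods (Proposition 2).

(3) In $H^1(\Omega)$, in any dimension, the main estimate holds for $p$ local averages of freely chosen width, with $m=\lfloor p/2\rfloor$. No further regularity of the state or background is needed (Proposition 6).

(4) For sufficiently narrow sensors and the worst background with any prescribed cosines, this constant is sharp within a factor of two (Proposition 7). In the same worst-case sense, deterministic methods cannot improve on $1/\beta_{N,M}$ (Proposition 8).

As in [1], the observations are noise free. The expectation refers only to the draw of the sensors: the state is arbitrary, but it must not depend on that draw.

Section 2 contains the formulation and the analysis in a general Hilbert space. Section 3 treats local sensors.

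## 2. FORMULATION

### 2.1. Preliminaries

Let $\mathcal U$ be a separable real Hilbert space with inner product $(\cdot,\cdot)$. We write $\Pi_{\mathcal Q}$ for the orthogonal projection onto a closed subspace $\mathcal Q$, and $\preceq$ for the usual order on self-adjoint operators. A *covariance* is a positive semidefinite trace-class operator $K$, and its eigenvalues are $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$. We use the conventions $1/0=\infty$ and $\inf\emptyset=\infty$.

We fix subspaces $\mathcal Z_N$ and $\mathcal U_M\ne\mathcal U$ of dimensions $N\ge1$ and $M\ge0$. The numbers $\sigma_1^2\le\dots\le\sigma_N^2$ are the eigenvalues of $\Pi_{\mathcal Z_N}\Pi_{\mathcal U_M}$ on $\mathcal Z_N$. In particular,

$$
\sigma_1=\beta_{N,M}=\min_{z\in\mathcal Z_N,\ \|z\|=1}\|\Pi_{\mathcal U_M}z\|.
$$

We also fix a nonempty library $\mathscr L\subset\mathcal U'$ of admissible supplementary observation functionals. The original $M$ functionals need not belong to it.

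### 2.2. Supplemented-observations statement

An *$m$-enlargement* is a pair $(\tilde{\mathcal Z},\tilde{\mathcal U})$ with positive inf-sup constant, in which $\tilde{\mathcal Z}\supset\mathcal Z_N$, and $\tilde{\mathcal U}$ is spanned by $\mathcal U_M$ and the Riesz representations of at most $m$ members of $\mathscr L$. Its PBDW estimate is $\tilde u^*=\eta+z$, where $(\eta,z)\in\tilde{\mathcal U}\times\tilde{\mathcal Z}$ is the unique solution of the saddle problem of [1],

$$
(\eta,q)+(z,q)=(u,q)\quad\forall q\in\tilde{\mathcal U},\qquad
(\eta,v)=0\quad\forall v\in\tilde{\mathcal Z}. \tag{3}
$$

A *random $m$-enlargement* is drawn from a finite list, with probabilities that do not depend on $u$.

We compare these estimates with a much larger class. An *$m$-method* reads $\Pi_{\mathcal U_M}u$, then reads at most $m$ values $\ell(u)$ with $\ell\in\mathscr L$, and returns $\hat u\in\mathcal U$. Each functional, as well as the output, may depend measurably on the earlier readings and on a random seed. The method *has constant $C$* if

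$$
\mathbb E\|u-\hat u\|^2\le C^2\operatorname{dist}(u,\mathcal Y)^2\qquad\forall u\in\mathcal U. \tag{4}
$$

We denote by $C_m(\mathscr L)$ the infimum of these constants over all $m$-methods, and by $C_m^{\rm PBDW}(\mathscr L)$ the infimum over random $m$-enlargements.

### 2.3. Reduction to the unobserved component

We introduce the unobserved space $\mathcal H\equiv\mathcal U_M^\perp$ and the operator $D\equiv I-\Pi_{\mathcal H}\Pi_{\mathcal Z_N}$ on $\mathcal H$. Note that $0\preceq D\preceq I$ and that $I-D$ has rank at most $N$.

**Proposition 1**

There is a linear map $L:\mathcal U_M\to\mathcal Y$ such that $h(u)\equiv u-L\Pi_{\mathcal U_M}u$ belongs to $\mathcal H$ and

$$
\operatorname{dist}(u,\mathcal Y)^2=(Dh(u),h(u))\qquad\forall u\in\mathcal U. \tag{5}
$$

Moreover, every covariance $K$ on $\mathcal H$ satisfies

$$
\operatorname{tr}(DK)\ge\sum_j\sigma_j^2\lambda_j(K). \tag{6}
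$$

*Proof*

The orthogonal complement of $\Pi_{\mathcal U_M}\mathcal Z_N$ in $\mathcal U_M$ is $\mathcal U_M\cap\mathcal Z_N^\perp$. Hence $\Pi_{\mathcal U_M}$ maps $\mathcal Y$ onto $\mathcal U_M$, and we take for $L$ a linear right inverse. Then $h=h(u)\in\mathcal H$ and $u-h\in\mathcal Y$. Since $h$ is orthogonal to $\mathcal U_M\cap\mathcal Z_N^\perp$,

$$
\operatorname{dist}(u,\mathcal Y)^2=\|h\|^2-\|\Pi_{\mathcal Z_N}h\|^2=(Dh,h).
$$

Next, let $F:\mathcal Z_N\to\mathcal H$ be the restriction of $\Pi_{\mathcal H}$. Then $D=I-FF^*$, and $F^*F$ has eigenvalues $1-\sigma_j^2$. The eigenvalues of $D$ in increasing order are therefore $\sigma_1^2,\sigma_2^2,\dots$.

Write $K=\sum_j(\lambda_j(K)-\lambda_{j+1}(K))P_j$, where $P_j$ is an orthogonal projection of rank $j$. Ky Fan's principle gives $\operatorname{tr}(DP_j)\ge\sum_{i\le j}\sigma_i^2$, and summation yields (6). □

### 2.4. Optimality for an arbitrary library

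Let $\mathcal A_m$ be the set of operators on $\mathcal H$ of the form $Ah=\sum_{i=1}^m\ell_i(h)g_i$, with $\ell_i\in\mathscr L$ and $g_i\in\mathcal H$. For a covariance $K$ on $\mathcal H$, set

$$
\mathcal R_m(K)\equiv\inf_{A\in\mathcal A_m}\operatorname{tr}\big((I-A)K(I-A)^*\big).
$$

This is the least mean-square error of a linear estimate, from $m$ fixed observations, of a centered random vector with covariance $K$.

**Proposition 2**

For every library $\mathscr L$ and every $m\ge0$,

$$
C_m^{\rm PBDW}(\mathscr L)=C_m(\mathscr L)=\Gamma,
$$

where $\Gamma$ is the infimum of all $C\ge0$ such that $\mathcal R_m(K)\le C^2\operatorname{tr}(DK)$ for every covariance $K$ on $\mathcal H$.

*Proof*

Clearly $C_m\le C_m^{\rm PBDW}$. We first show that $\Gamma\le C_m$. Apply a method with constant $C$ to a centered Gaussian state $h\in\mathcal H$ with covariance $K$, and fix the seed.

By induction on the number of readings, the conditional law of $h$ remains Gaussian. Indeed, given the earlier readings, the next functional is fixed, and conditioning on its value changes the covariance by a term that does not depend on that value. The final conditional covariance is thus the one obtained by fixing the selected functionals in advance. Its trace is at least $\mathcal R_m(K)$, and no output has a conditional mean-square error below this trace. Fubini's theorem, (4), and (5) give

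$$
\mathcal R_m(K)\le C^2\,\mathbb E(Dh,h)=C^2\operatorname{tr}(DK).
$$

It remains to show that $C_m^{\rm PBDW}\le\Gamma$ when $\Gamma<\infty$. Fix $G>\Gamma^2$ and $\tau>0$, and put $D_\tau=D+\tau I$.

*Step 1: separation.* Let $\mathcal B$ be the Banach space of self-adjoint operators on $\mathcal H$ of the form $aI+Q$, with $a\in\mathbb R$ and $Q$ compact. Consider the convex sets

$$
\mathcal O=\{R\in\mathcal B: R\preceq GD_\tau-\delta I\text{ for some }\delta>0\},\qquad
\mathcal C=\operatorname{conv}\{(I-A)^*(I-A):A\in\mathcal A_m\}.
$$

Suppose that they are disjoint. As $\mathcal O$ is open, there is a nonzero bounded functional $\Phi$ on $\mathcal B$ with $\sup_{\mathcal O}\Phi\le\inf_{\mathcal C}\Phi$. The set $\mathcal O$ is stable under subtraction of positive operators, so $\Phi$ is positive and $\Phi(I)>0$.

On compact operators, $\Phi=\operatorname{tr}(K\,\cdot)$ for some covariance $K$. The number $c=\Phi(I)-\operatorname{tr}K$ is nonnegative, because $\Phi(I-P)\ge0$ for every finite-rank orthogonal projection $P$. Since $\Phi(aI+Q)=\operatorname{tr}(K(aI+Q))+ac$, separation gives

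$$
G\,\Phi(D_\tau)\le\mathcal R_m(K)+c\le\Gamma^2\operatorname{tr}(DK)+c. \tag{7}
$$

If $\dim\mathcal H<\infty$, then $c=0$. Otherwise $\Gamma\ge1$, because an orthogonal projection $P$ of any rank $n$ satisfies $\mathcal R_m(P)\ge n-m$ and $\operatorname{tr}(DP)\le n$. In both cases, the right-hand side of (7) is at most $\Gamma^2\Phi(D_\tau)$. This is impossible, since $G>\Gamma^2$ and $\Phi(D_\tau)\ge\tau\Phi(I)>0$.

The two sets therefore meet. Hence there is a random $A\in\mathcal A_m$, with finitely many values, such that $E=I-A$ satisfies

$$
\mathbb E\|Eh\|^2\le G\big((Dh,h)+\tau\|h\|^2\big)\qquad\forall h\in\mathcal H. \tag{8}
$$

*Step 2: exactness on the kernel.* Let $\Pi_0$ be the orthogonal projection onto $\ker D$, which has dimension at most $N$. Choose $s>0$ with $D\succeq s(I-\Pi_0)$. Summing (8) over an orthonormal basis of $\ker D$ gives $\mathbb E\|E\Pi_0\|^2\le GN\tau$. The event $\|E\Pi_0\|\le\tau^{1/4}$ thus has probability at least $1-GN\tau^{1/2}$.

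For small $\tau$, we condition the law of $A$ on this event and set $A'=(I-E\Pi_0)^{-1}A\in\mathcal A_m$. Then

$$
I-A'=(I-E\Pi_0)^{-1}E(I-\Pi_0).
$$

Applying (8) to $(I-\Pi_0)h$, we obtain under the conditioned law

$$
\mathbb E\|(I-A')h\|^2\le\frac{G(1+\tau/s)}{(1-\tau^{1/4})^2(1-GN\tau^{1/2})}\,(Dh,h). \tag{9}
$$

The factor tends to $G$ as $\tau\to0$.

*Step 3: the enlargement.* For each value of $A'$, let $\tilde{\mathcal U}$ be spanned by $\mathcal U_M$ and the representations of the functionals used by $A'$. Define

$$
\hat u=L\Pi_{\mathcal U_M}u+A'h(u),\qquad Bu=\hat u+\Pi_{\tilde{\mathcal U}}(u-\hat u).
$$

The linear map $B$ satisfies $B=B\Pi_{\tilde{\mathcal U}}$, $\Pi_{\tilde{\mathcal U}}B=\Pi_{\tilde{\mathcal U}}$, and

$$
u-Bu=\Pi_{\tilde{\mathcal U}^\perp}(I-A')h(u). \tag{10}
$$

Set $\tilde{\mathcal Z}=B\tilde{\mathcal U}$. Then $\Pi_{\tilde{\mathcal U}}:\tilde{\mathcal Z}\to\tilde{\mathcal U}$ is bijective, so the inf-sup constant is positive. The pair $(\eta,z)=(0,Bu)$ solves (3), and thus $\tilde u^*=Bu$.

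If $u\in\mathcal Y$, then $h(u)\in\ker D$ by (5), and $Bu=u$ by (10). Hence $\tilde{\mathcal Z}\supset\mathcal Y\supset\mathcal Z_N$, and we have a random $m$-enlargement. Combining (5), (9), and (10), and letting $\tau\to0$ and then $G\to\Gamma^2$, gives $C_m^{\rm PBDW}\le\Gamma$. □

For $m=0$, we have $\mathcal R_0(K)=\operatorname{tr}K$ and $\Gamma=1/\beta_{N,M}$, which is the optimality result of [2]. For $m\ge1$, Proposition 2 reduces a bound for all states to a family of design problems with known covariance.

### 2.5. *A priori* error analysis

*2.5.1. An inequality for symmetric polynomials.* Let $e_k$ be the $k$th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. The next result links the design problem to the principal angles.

**Proposition 3**

If $\lambda_1\ge\dots\ge\lambda_J>0$ and $J>m$, then

$$
(\beta^{(m)})^2\,(m+1)\frac{e_{m+1}(\lambda)}{e_m(\lambda)}\le\sum_{j=1}^J\sigma_j^2\lambda_j .
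$$

*Proof*

By homogeneity, we may assume that $e_{m+1}(\lambda)=e_m(\lambda)$. Let $e_k^j$ denote $e_k$ evaluated with $\lambda_j$ omitted, so that $e_k=e_k^j+\lambda_je_{k-1}^j$.

We first treat $\gamma_m$. The numbers $\pi_j=\lambda_je_m^j/e_{m+1}$ sum to $m+1$ and satisfy $0\le\pi_j\le\min\{1,\lambda_j\}$. As $\sigma_j$ is nondecreasing,

$$
\sum_j\sigma_j^2\lambda_j\ge\sum_j\sigma_j^2\pi_j\ge(m+1)\gamma_m^2,
\qquad\text{and also}\qquad
\sum_j\min\{1,\lambda_j\}\ge m+1. \tag{11}
$$

We next treat $\theta_m$. We claim that $e_{m-1}^j\le e_m^j$. Otherwise, Newton's inequality $e_{m+1}^je_{m-1}^j\le(e_m^j)^2$ would give $e_{m+1}^j<e_m^j<e_{m-1}^j$, and hence $e_{m+1}<e_m$. It follows that

$$
m=\sum_j\frac{\lambda_je_{m-1}^j}{e_m^j+\lambda_je_{m-1}^j}\le\sum_j\frac{\lambda_j}{1+\lambda_j}. \tag{12}
$$

Let $f(x)=x$ for $0<x\le\frac12$, and $f(x)=1-\frac1{4x}$ for $x\ge\frac12$. On the intervals $(0,\frac12]$, $[\frac12,1]$, and $[1,\infty)$, the difference $2f(x)-\min\{1,x\}-\frac{x}{1+x}$ equals, respectively,

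$$
\frac{x^2}{1+x},\qquad\frac{(1-x)(2x^2+2x-1)}{2x(1+x)},\qquad\frac{x-1}{2x(1+x)}.
$$

It is therefore nonnegative, and (11) and (12) give $\sum_jf(\lambda_j)\ge m+\frac12$.

Let $k$ be the number of indices with $\lambda_j\ge\frac12$, and put $t=\sum_{j>k}\lambda_j$ and $n=k+\lfloor2t\rfloor$. Define $\mu_j=\lambda_j$ for $j\le k$, and $\mu_j=\frac12$ for $k<j\le n$. Then

$$
\sum_{j\le n}\Big(1-\frac1{4\mu_j}\Big)=\sum_jf(\lambda_j)-\Big(t-\frac{\lfloor2t\rfloor}2\Big)>m.
$$

Thus $n>m$ and $\sum_{j\le n}\mu_j^{-1}<4(n-m)$.

The weights $\lambda_j$ with $j>k$ are at most $\frac12$, and their sum is at least $(n-k)/2$. Monotonicity of $\sigma_j$ and the Cauchy–Schwarz inequality now give

$$
\sum_j\sigma_j^2\lambda_j\ge\sum_{j\le n}\sigma_j^2\mu_j
\ge\frac{(\sum_{j\le n}\sigma_j)^2}{\sum_{j\le n}\mu_j^{-1}}
\ge\frac{n\theta_m^2}{4}\ge(m+1)\frac{\theta_m^2}4 .
$$

Together with (11), this proves the claim. □

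*2.5.2. Field estimate.* We say that $\mathscr L$ is *$\kappa$-resolving* if there are linear maps $T_\nu:\mathcal U\to\mathbb R^{J_\nu}$ and $S_\nu:\mathbb R^{J_\nu}\to\mathcal U$ such that each coordinate of $T_\nu$ is a multiple of a member of $\mathscr L$, and

$$
S_\nu T_\nu v\to v\quad\forall v\in\mathcal U,\qquad\limsup_{\nu\to\infty}\|S_\nu\|\,\|T_\nu\|\le\kappa .
$$

Here $\mathbb R^{J_\nu}$ carries the Euclidean norm. A library that contains a frame with bounds $a\le b$ is $\sqrt{b/a}$-resolving: truncate the analysis operator and its pseudo-inverse. In particular, a tight frame gives $\kappa=1$. By approximating a tight frame we mean, more generally, being $1$-resolving.

**Proposition 4** (main estimate)

Let $\mathscr L$ be $\kappa$-resolving, and suppose that $\beta^{(m)}>0$, or equivalently $\sigma_{m+1}>0$. For every $\varepsilon>0$, there is a random $m$-enlargement whose PBDW estimate satisfies

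$$
\big(\mathbb E\|u-\tilde u^*\|^2\big)^{1/2}\le\frac{(1+\varepsilon)\kappa}{\beta^{(m)}}
\inf_{q\in\mathcal U_M\cap\mathcal Z_N^\perp}\ \inf_{z\in\mathcal Z_N}\|u-z-q\|\qquad\forall u\in\mathcal U. \tag{13}
$$

*Proof*

We first recall the volume-sampling argument of [11, 12]. Let $y\in\mathbb R^J$ be a centered random vector whose covariance $\mathbf K$ has rank greater than $m$ and positive eigenvalues $\lambda'$. For an index set $\mathcal I$ of size $m$ with $\det\mathbf K_{\mathcal I}>0$, let $\hat y^{\mathcal I}$ be the best linear predictor of $y$ from its coordinates in $\mathcal I$. Here $\mathbf K_{\mathcal I}$ is the principal submatrix. The Schur complement formula gives

$$
\det\mathbf K_{\mathcal I}\ \mathbb E|y-\hat y^{\mathcal I}|^2=\sum_{j\notin\mathcal I}\det\mathbf K_{\mathcal I\cup\{j\}}.
$$

The principal minors of order $k$ sum to $e_k(\lambda')$. Summing over $\mathcal I$, we find a set for which

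$$
\mathbb E|y-\hat y^{\mathcal I}|^2\le(m+1)\frac{e_{m+1}(\lambda')}{e_m(\lambda')}. \tag{14}
$$

If the rank is at most $m$, then at most $m$ coordinates determine $y$ linearly, with no error.

Now let $h\in\mathcal H$ be centered Gaussian with covariance $K$. Rescale so that $\|T_\nu\|=1$, and put $y=T_\nu h$. The $j$th eigenvalue of the covariance of $y$ is at most $\lambda_j(K)$. By (14), Proposition 3, and (6), there is a linear predictor $\hat y$, based on at most $m$ coordinates, with

$$
\mathbb E|y-\hat y|^2\le(\beta^{(m)})^{-2}\operatorname{tr}(DK).
$$

The map $h\mapsto\Pi_{\mathcal H}S_\nu\hat y$ belongs to $\mathcal A_m$. Consequently,

$$
\mathcal R_m(K)^{1/2}\le\big(\mathbb E\|h-S_\nu T_\nu h\|^2\big)^{1/2}+\frac{\|S_\nu\|}{\beta^{(m)}}\operatorname{tr}(DK)^{1/2}.
$$

The first term tends to zero by dominated convergence. Hence $\Gamma\le\kappa/\beta^{(m)}$, and Proposition 2 yields (13). □

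The best-fit term in (13) is that of (1). For $\kappa=1$ and small $\varepsilon$, the constant is strictly below $1/\beta_{N,M}$ whenever $\sigma_{m+1}>\sigma_1$. Since

$$
\beta^{(2k-1)}\ge\gamma_{2k-1}\ge\sigma_{k+1}/\sqrt2, \tag{15}
$$

$2k-1$ supplementary observations remove the $k$ worst angles from the bound, however large $N$ is.

The second quantity in (2) can give a substantial further gain. If $N=m$ and $\sigma_1=\dots=\sigma_N=m^{-1/2}$, then $\gamma_m=\sqrt{2/(m+1)}$, whereas $\theta_m\ge m^{-1/4}$.

*Remark 1*

For $m\ge N$, the best-fit space can also be enlarged. The background $\mathcal Z_N+\mathcal U_M$ has at most $N$ zero cosines, and its other cosines equal one. Applied to this background, (13) holds with best-fit term $\operatorname{dist}(u,\mathcal Z_N+\mathcal U_M)$ and with $1/\beta^{(m)}$ replaced by $\sqrt{(m+1)/(m+1-N)}$, the factor familiar from column selection [12].

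### 2.6. Construction of the enlargements: offline

The online stage consists of one draw, the observations, and one saddle problem of size at most $2(M+m)$. The list of enlargements belongs to the offline stage. In finite dimensions, the barrier method of [13] can replace the separation argument.

**Proposition 5**

Let $\dim\mathcal H=\mathcal N<\infty$, $\beta_{N,M}>0$, $G>0$, and $0<\varepsilon<1$. Suppose that a routine returns, for each covariance $K$, an operator $A\in\mathcal A_m$ with $\operatorname{tr}((I-A)K(I-A)^*)\le G\operatorname{tr}(DK)$. Then $\lceil\mathcal N/\varepsilon^2\rceil$ calls produce a list of equally likely enlargements that satisfies (4) with $C^2=G\big(\varepsilon+(1-\varepsilon)^{-1}\big)$.

*Proof*

For $X\succ0$, a call with $K=D^{-1/2}XD^{-1/2}$ gives

$$
R=G^{-1}D^{-1/2}(I-A)^*(I-A)D^{-1/2}\succeq0,\qquad\operatorname{tr}(RX)\le\operatorname{tr}X .
$$

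Put $s=(1-\varepsilon)^{-1}$. Starting from $\Sigma=0$ and $b=\mathcal N/\varepsilon$, we maintain the conditions $\Sigma\prec bI$ and $\operatorname{tr}(bI-\Sigma)^{-1}\le\varepsilon$. At each step, we make a call with

$$
X=Y+\frac{Y^2}{s\operatorname{tr}Y^2},\qquad Y=((b+s)I-\Sigma)^{-1}.
$$

Since $\operatorname{tr}X<1$, we have $t\equiv\operatorname{tr}(RY)<1$ and $\operatorname{tr}(RY^2)\le(1-t)s\operatorname{tr}Y^2$. As $Y^{1/2}RY^{1/2}\preceq tI$, the operator $Y^{-1}-R$ is positive definite, and

$$
\operatorname{tr}(Y^{-1}-R)^{-1}\le\operatorname{tr}Y+\frac{\operatorname{tr}(RY^2)}{1-t}\le\operatorname{tr}Y+s\operatorname{tr}Y^2\le\operatorname{tr}(bI-\Sigma)^{-1}.
$$

We may therefore replace $(\Sigma,b)$ by $(\Sigma+R,b+s)$. After $n=\lceil\mathcal N/\varepsilon^2\rceil$ steps, $\Sigma/n\preceq(\varepsilon+s)I$. Step 3 in the proof of Proposition 2 converts the $n$ operators into enlargements. □

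For a finite tight frame, derandomized volume sampling attains (14) in polynomially many arithmetic operations [12, Section 1.2]. It thus provides such a routine with $G=(\beta^{(m)})^{-2}$.

## 3. LOCAL SENSORS IN $H^1(\Omega)$

### 3.1. Sensor model

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Let $\mathcal U$ be a closed subspace with $H_0^1(\Omega)\subset\mathcal U\subset H^1(\Omega)$, equipped with the norm

$$
\|v\|^2=\|\nabla v\|_{L^2(\Omega)}^2+\omega^2\|v\|_{L^2(\Omega)}^2 .
$$

Here $\omega>0$, and $\omega=0$ is also allowed if $\mathcal U=H_0^1(\Omega)$.

We fix a nonnegative profile $\varphi\in L^2(\mathbb R^d)$ with integral one and support in the closed unit ball. For $\rho>0$, the library $\mathscr L_\rho$ consists of the local averages

$$
\ell_{x,r}(v)=\int\varphi(y)\,v(x+ry)\,dy,\qquad0<r\le\rho,\quad\overline{B(x,r)}\subset\Omega .
$$

We say that a sensor *meets* a set if its ball $\overline{B(x,r)}$ does. Throughout this section, $p$ is the number of supplementary sensors and $m=\lfloor p/2\rfloor$.

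### 3.2. Upper bound

**Proposition 6**

For all $\mathcal Z_N$, $\mathcal U_M$, $p\ge0$, and $\rho>0$,

$$
C_p^{\rm PBDW}(\mathscr L_\rho)\le\frac1{\beta^{(m)}}\le\frac2{\theta_m}.
$$

*Proof*

Let $\mathscr L'$ consist of the members of $\mathscr L_\rho$ and their pairwise differences. An $m$-method for $\mathscr L'$ is a $p$-method for $\mathscr L_\rho$. By Propositions 2 and 4, it suffices to show that $\mathscr L'$ is $1$-resolving.

Let $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge3r\}$, and let $\mathbf e_i$ be the coordinate vectors. Define $V_r:\mathcal U\to L^2(\Omega_r)^{d+1}$ by

$$
(V_rv)_0(x)=\omega\,\ell_{x,r}(v),\qquad
(V_rv)_i(x)=\frac{\ell_{x+r\mathbf e_i,r}(v)-\ell_{x,r}(v)}r,\quad 1\le i\le d.
$$

For $i\ge1$,

$$
(V_rv)_i(x)=\int_0^1\!\!\int\varphi(y)\,\partial_iv(x+ry+tr\mathbf e_i)\,dy\,dt .
$$

Each component of $V_rv$ is thus an average of translates, by at most $2r$, of the corresponding component of $(\omega v,\nabla v)$. Hence $\|V_r\|\le1$, and continuity of translation in $L^2$ gives $\|V_rv\|\to\|v\|$ as $r\to0$. Since $0\preceq I-V_r^*V_r\preceq I$,

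$$
\|v-V_r^*V_rv\|^2\le\|v\|^2-\|V_rv\|^2\to0 .
$$

For fixed $r$, the map $x\mapsto\ell_{x,r}$ is continuous into $\mathcal U'$, and $\Omega_r$ is compact. A sufficiently fine Riemann sum therefore gives a map $T_r$ with finitely many coordinates, each a multiple of a member of $\mathscr L'$, such that $\|T_r^*T_r-V_r^*V_r\|\le r$. The maps $T_r$ and $S_r=T_r^*$, with $r\to0$, have the required properties. □

*Remark 2*

Proposition 6 also holds for the Gaussian sensors of [1], provided that the standard deviation $r$ may be arbitrarily small. Cutting off the Gaussian at radius $\sqrt r$ and renormalizing changes it by $o(r)$ in $L^2$. The proof applies to the cut-off kernel on $\Omega_{\sqrt r}$, and restoring the full kernel changes $V_r$ by $o(1)$ in operator norm. For $d=1$, the proof also applies directly to point evaluations.

### 3.3. Lower bounds

We now fix an arbitrary $\mathcal U_M$ and numbers $0\le\sigma_1\le\dots\le\sigma_N\le1$, of which at most $M$ are nonzero. These are exactly the possible lists of cosines.

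For the indices $j\le N$ with $\sigma_j>0$, choose orthonormal vectors $w_j\in\mathcal U_M$, and set $w_j=0$ otherwise. Given an orthonormal sequence $(\phi_j)$ in $\mathcal H$, the background

$$
\mathcal Z_N=\operatorname{span}\big\{\sigma_jw_j+(1-\sigma_j^2)^{1/2}\phi_j\big\}_{j=1}^N \tag{16}
$$

has the prescribed cosines, and $D\phi_j=\sigma_j^2\phi_j$ for every $j$.

**Proposition 7**

For every $0<C<1/\theta_m$, there are $\rho_0>0$ and a background with the prescribed cosines such that $C_p(\mathscr L_\rho)>C$ for all $\rho\le\rho_0$.

*Proof*

Choose $n>m$ such that $\bar\sigma=n^{-1}\sum_{j\le n}\sigma_j$ satisfies

$$
n-m>C^2n\bar\sigma^2. \tag{17}
$$

We shall place $n$ unknown coefficients in separate balls, in such a way that two sensors are needed to read any one of them.

Take open balls $B_1,\dots,B_n$ with disjoint closures in $\Omega$. Since $\mathcal H$ has finite codimension, there are nonzero functions $\chi_i\in C_c^\infty(B_i)\cap\mathcal H$. After scaling, $\chi_i\ge1$ on a ball $B_i'\subset B_i$. Let $B_i''$ be the ball concentric with $B_i'$ and of half its radius. Choose $\rho_0$ so that each sensor in $\mathscr L_{\rho_0}$ meets at most one $B_i$, and lies within $B_i'$ whenever it meets $B_i''$.

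For $\delta>0$, choose $\psi_i\in C_c^\infty(B_i'')$, orthogonal to $\mathcal U_M$ and to $\chi_i$, such that

$$
\|\psi_i\|=1,\qquad\|\psi_i\|_{L^\infty}\le\delta^2 .
$$

To obtain it, take $M+2$ disjointly supported bumps in $B_i''$, multiply them by $\sin(kx_1)$, and normalize them in $\mathcal U$. For large $k$, their suprema are at most $\delta^2$. Their span contains a unit vector that satisfies the $M+1$ orthogonality conditions, and its coefficients are at most one in modulus.

By the Schur–Horn theorem [17], there is a symmetric $n\times n$ matrix $\mathbf P$ with eigenvalues $\sigma_j+\delta$, $j\le n$, whose diagonal entries all equal $\bar\sigma+\delta$. Let $\mathbf v^j$ be corresponding orthonormal eigenvectors, and set $\phi_j=\sum_i\mathbf v_i^j\psi_i$ for $j\le n$. Extend these functions to an orthonormal sequence in $\mathcal H$, and define $\mathcal Z_N$ by (16).

Let $K$ be the covariance of

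$$
h=\sum_{i=1}^na_i\psi_i+\delta\sum_{i=1}^nb_i\chi_i,
$$

where $a$ and $b$ are independent centered Gaussian vectors with covariances $\mathbf P^{-1}$ and $I$. Then $(h,\psi_i)=a_i$, and

$$
\operatorname{tr}(DK)\le\sum_{j\le n}\frac{\sigma_j^2}{\sigma_j+\delta}+\delta^2\sum_i\|\chi_i\|^2\le n\bar\sigma+\delta^2\sum_i\|\chi_i\|^2. \tag{18}
$$

Fix any $p$ sensors. Let $\mathcal I$ be the set of indices $i$ for which at most one sensor meets $B_i$, so that $|\mathcal I|\ge n-m$. For $i\in\mathcal I$, the reading of that sensor $\ell$, if there is one, is a multiple of $t_ia_i+b_i$ with $|t_i|\le\delta$. Indeed, if $\ell$ meets $B_i''$, then $\ell(\chi_i)\ge1$ and $|\ell(\psi_i)|\le\delta^2$, and we take $t_i=\ell(\psi_i)/(\delta\ell(\chi_i))$. In all other cases we take $t_i=0$.

All readings are therefore determined by $(a_i,b_i)_{i\notin\mathcal I}$ and $(t_ia_i+b_i)_{i\in\mathcal I}$. Given these quantities, $(a_i)_{i\in\mathcal I}$ is Gaussian with inverse covariance $\mathbf P_{\mathcal I}+\operatorname{diag}(t_i^2)$. Any estimate $\hat h$ satisfies $\|h-\hat h\|^2\ge\sum_{i\in\mathcal I}|a_i-(\hat h,\psi_i)|^2$. Since $(\mathbf X^{-1})_{ii}\ge1/\mathbf X_{ii}$ for $\mathbf X\succ0$, we obtain

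$$
\mathcal R_p(K)\ge\frac{n-m}{\bar\sigma+\delta+\delta^2}. \tag{19}
$$

The functions $\chi_i$ do not depend on $\delta$. By (17)–(19), $\mathcal R_p(K)>C^2\operatorname{tr}(DK)$ for small $\delta$, and Proposition 2 completes the proof. □

Propositions 6 and 7 place the worst-case constant, over backgrounds with the given cosines and over $\rho>0$, between $1/\theta_m$ and $2/\theta_m$.

The bounds coincide when $m=0$ or $\sigma_m=0$, since the choice $n=m+1$ in (2) then gives $\theta_m\le\gamma_m$. For example, if $M=0$, the worst-case constant is infinite for $p<2N$ and equals $\sqrt{N+1}$ for $p=2N$ and $p=2N+1$. Exactly $2N$ local sensors are thus needed for a guarantee in $H^1$ that is uniform in the background and in $\rho$.

We finally show that the improvement requires randomization.

**Proposition 8**

For every $p$ and every $0<C<1/\sigma_1$, there are $\rho_0>0$ and a background with the prescribed cosines such that no deterministic $p$-method for $\mathscr L_\rho$, $\rho\le\rho_0$, has constant $C$.

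*Proof*

Take $n>p$ balls $B_i$ with disjoint closures in $\Omega$, and unit vectors $\psi_i\in C_c^\infty(B_i)\cap\mathcal H$. Choose $\rho_0$ so that no sensor meets two balls. Define $\mathcal Z_N$ by (16), with $\phi_1=n^{-1/2}\sum_i\psi_i$.

A deterministic method with constant $C$ returns zero for the zero state. Let $\mathcal I$ index the balls missed by the sensors that it uses for this state, and put $u=n^{-1/2}\sum_{i\in\mathcal I}\psi_i$. The method makes the same choices and obtains the same readings for $u$, so it again returns zero. Since $\|u-\phi_1\|\le\sqrt{p/n}$ and $\operatorname{dist}(\phi_1,\mathcal Y)=\sigma_1$,

$$
\sqrt{1-p/n}\le\|u\|\le C\operatorname{dist}(u,\mathcal Y)\le C\big(\sigma_1+\sqrt{p/n}\big).
$$

This fails for large $n$. □

The gain over the bound of [2] is therefore unbounded, even when both approaches use the same number of sensors. For instance, let $\sigma_1$ be small and $\sigma_2\ge\frac12$. By (15) and Proposition 6, two random supplementary sensors give a constant below $3$ for every such background. For the background of Proposition 8, any deterministic use of two narrow sensors leaves a constant of nearly $1/\sigma_1$ or more.

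For $d=1$, the proofs of Propositions 7 and 8 also apply to point evaluations, with no condition on the width.

## 4. CONCLUSIONS AND PERSPECTIVES

With random supplementary observations and a matching enlargement of the background, the mean-square PBDW error is controlled by all the principal angles. For $1$-resolving libraries, $\beta_{N,M}$ is replaced by $\beta^{(m)}$ with arbitrarily small loss. For every library, the saddle formulation of [1] achieves the same infimal constant as general adaptive and nonlinear methods. For narrow local averages in $H^1$, each supplementary observation costs two sensors in the worst case, and the worst-case constant is determined within a factor of two.

Two questions remain open. The first is the exact worst-case constant for a general list of angles. The second concerns noise and sensors of fixed width. The proof of Proposition 6 uses differences of nearby averages, which amplify noise. For a fixed width and exact data, Proposition 2 still identifies the optimal constant, but we have no explicit bound for it in terms of the angles beyond $1/\beta_{N,M}$.

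## REFERENCES

1. Maday Y, Patera AT, Penn JD, Yano M. A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics. *International Journal for Numerical Methods in Engineering* 2015; **102**:933–965.
2. Binev P, Cohen A, Dahmen W, DeVore R, Petrova G, Wojtaszczyk P. Data assimilation in reduced modeling. *SIAM/ASA Journal on Uncertainty Quantification* 2017; **5**:1–29.
3. Mula O, Somacal A. Reduced order modeling and applications to inverse state estimation. arXiv:2608.14328, 2026.
4. Binev P, Cohen A, Mula O, Nichols J. Greedy algorithms for optimal measurements selection in state estimation using reduced models. *SIAM/ASA Journal on Uncertainty Quantification* 2018; **6**:1101–1126.
5. Trunschke P, Nouy A. Sample-based almost-sure quasi-optimal approximation in reproducing kernel Hilbert spaces. arXiv:2407.06674, 2024.
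6. Peherstorfer B, Drmač Z, Gugercin S. Stability of discrete empirical interpolation and gappy proper orthogonal decomposition with randomized and deterministic sampling points. arXiv:1808.10473, 2018.
7. Cohen A, Migliorati G. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics* 2017; **3**:181–203.
8. Dereziński M, Warmuth MK. Reverse iterative volume sampling for linear regression. arXiv:1806.01969, 2018.
9. Chen X, Price E. Active regression via linear-sample sparsification. *Proceedings of the Conference on Learning Theory*, 2019.
10. Dolbeault M, Chkifa MA. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.
11. Deshpande A, Rademacher L, Vempala S, Wang G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2006; **2**:225–247.
12. Guruswami V, Sinop AK. Optimal column-based low-rank matrix reconstruction. *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012; arXiv:1104.1732.
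13. Batson J, Spielman DA, Srivastava N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 2012; **41**:1704–1721.
14. Traub JF, Wasilkowski GW, Woźniakowski H. *Information-Based Complexity*. Academic Press, 1988.
15. Novak E. Optimal linear randomized methods for linear operators in Hilbert spaces. *Journal of Complexity* 1992; **8**:22–36.
16. Cohen A, Dahmen W, DeVore R, Fadili J, Mula O, Nichols J. Optimal reduced model algorithms for data-based state estimation. arXiv:1903.07938, 2019.
17. Horn A. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics* 1954; **76**:620–630.
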